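# Concept Sets beyond Isotropy: the risk of concept bottleneck models with arbitrary labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Ruiz Luyten and van der Schaar express the risk of a linear concept bottleneck model (CBM) through the number of concepts $k$ and a misspecification term $\varepsilon$, for rotation-invariant inputs and noiseless linear labels. We study the same model with $n>k$ examples, any input covariance and any square-integrable label. For log-concave inputs and their scale mixtures, we give a two-sided risk formula with error of order $n^{-1/2}$, uniformly over $k/n$ bounded away from one. For Gaussian inputs, we give an exact formula for every $n\ge k+2$. We then identify the best guarantee that $k$ and $\varepsilon$ alone can provide for log-concave inputs, which is asymptotically $\varepsilon n/(n-k)$. Least squares generally misses it, but attains it after discarding at most one example. We also correct the original formula, which describes a different estimator.

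## 1 Introduction

A concept bottleneck model [10] scores an input against a list of concepts and predicts from those scores alone. A bird classifier, for instance, may replace a 512-dimensional embedding by fifty scores for features such as beak shape. It has fewer coefficients to learn, but it loses whatever the concepts fail to express.

Theorem 1 of Ruiz Luyten and van der Schaar [1] quantifies this exchange under two restrictions: inputs are rotation invariant, and labels are linear in the input. The first excludes correlated embeddings, and the second excludes class labels. We relax both in the regime where there are more examples than concepts, and answer two questions.

1. **What determines the risk of a CBM on a general task?** Besides $k$ and $\varepsilon$, the risk depends on how the residual is distributed across inputs of different norms. We determine this dependence.
2. **What can be guaranteed from $k$ and $\varepsilon$ alone?** For log-concave inputs, the optimal guarantee is asymptotically $\varepsilon n/(n-k)$. Least squares can have risk close to $5\varepsilon/4$ even when $k/n\to0$.

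Section 3 fixes the model and revisits the original theorem. Section 4 gives the risk formulas, and Section 5 derives the optimal guarantee. Proofs are in Appendix A.

**Contributions.**

1. **General risk formula.** Theorem 1 covers all log-concave input laws and, under two moment conditions, their scale mixtures. Labels need only a second moment.
2. **Exact Gaussian risk.** Theorem 2 extends the classical formula of [4] from independent Gaussian residuals to arbitrary labels.
3. **Optimal guarantee.** Theorem 3 gives the worst case of least squares, and a modified probe that matches the minimax lower bound.

## 2 Related Work

**Exact formulas.** For Gaussian covariates and independent Gaussian residuals, least squares has risk $\varepsilon(n-1)/(n-k-1)$ when $n\ge k+2$ [4]. Belkin, Hsu and Xu [3] treat all sample sizes in this model. Rosset and Tibshirani [15] isolate the additional error caused by a nonlinear regression function under random design.

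**Misspecified least squares.** The closest finite-sample result is due to Mourtada [13]. He shows that least squares is asymptotically minimax under misspecification when $k/n\to0$ and the conditional second moment of the residual is bounded. His small-ball and moment assumptions on the design are weaker than log-concavity. In a different, bounded setting, Vaškevičius and Zhivotovskiy [18] show that dependence between residuals and leverage can make least squares suboptimal.

**High-dimensional approximations.** Precise risk approximations are known for ridge and ridgeless regression [6, 8], including misspecified targets under structural or concentration assumptions [8, 12, 16]. Our use of leave-one-out residuals and of a scalar fixed point for elliptical designs follows El Karoui [7]. The bias in Theorem 1 is an analogue of the norm-dependent reweighting that Shamir [17] found for interpolators.

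**Gaps and our contribution.** To our knowledge, earlier results do not give the expected risk with its sharp constant, uniformly over all square-integrable labels, when $k$ is comparable to $n$. For such labels the loss need not concentrate. We therefore work with exact identities for expectations, and apply concentration only to the design.

## 3 What does a bottleneck learn?

Let $(x,y)$ satisfy $\mathbb Ey^2<\infty$. We take $y$ scalar, since squared loss adds over output coordinates. Let $c(x)\in\mathbb R^k$ be the concept scores, for example $c(x)=Cx$, and assume that $\Sigma=\mathbb E[c(x)c(x)^\top]$ is finite and invertible. Put

$$z=\Sigma^{-1/2}c(x),\qquad w=\mathbb E[yz],\qquad e=y-\langle w,z\rangle,\qquad \varepsilon=\mathbb Ee^2 .$$

Then $\mathbb Ezz^\top=I_k$ and $\mathbb E[ez]=0$. The residual $e$ may otherwise depend on $z$ in any way.

**Definition 1 (Risk).** *Given $n$ independent examples, let $Z$ have rows $z_i^\top$. The CBM is $\hat f_C(x)=\langle\hat w,z\rangle$ with $\hat w=Z^\dagger(y_1,\dots,y_n)^\top$. Its risk is*

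$$\mathcal R(\hat f_C)=\mathbb E\,(y-\hat f_C(x))^2=\varepsilon+\mathbb E|\hat w-w|^2 .$$

When $Z$ has rank $k$, this is the same predictor as least squares on the raw scores, so the learner does not need $\Sigma$.

**The original theorem.** In [1], $x\in\mathbb R^d$ is rotation invariant with identity covariance, and $y=\omega^*x$. Thus $\varepsilon=|\omega^*C^\perp|^2$, where $C^\perp$ projects onto the orthogonal complement of the concepts. For $n\le d$, the baseline fitted on all of $x$ has risk $\mathcal R(\hat f_b)=(1-n/d)|\omega^*|^2$. The stated CBM risk is

$$\Big(1-n\frac{d-k}{(d+2)(d-1)}\Big)\mathcal R(\hat f_b)+n\Big(\frac1d+\frac{d-n}{(d+2)(d-1)}\Big)\varepsilon. \tag{1}$$

The proof uses $(CX)^\dagger=X^\dagger C^\dagger$ for the data matrix $X$, which fails in general. Expression (1) is the risk of fitting the baseline and then projecting it onto the concepts. It is not the risk of fitting on the concepts: if $\varepsilon=0$, $\omega^*\ne0$ and $k\le n<d$, the CBM recovers the target exactly, while (1) is positive.

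Changing the coefficients in (1) cannot repair it.

**Proposition 1.** *In the setting of [1], fix $n\ge k$, the concepts, and a target with $\varepsilon>0$. Then $\mathcal R(\hat f_C)$ is unbounded over rotation-invariant input laws with identity covariance.*

A correct formula must therefore involve the distribution of the input norm.

## 4 Theoretical results

**Definition 2 (Scaled log-concave scores).** *The scores are $L$-scaled log-concave if $z=\tau\xi$, where $\xi$ is log-concave with $\mathbb E\xi\xi^\top=I_k$, the scalar $\tau>0$ is independent of $\xi$, and*

$$\mathbb E\tau^2=1,\qquad \mathbb E\tau^6\le L,\qquad \mathbb E\tau^{-1}\le L .$$

The vector $\xi$ need not be centered, and $y$ may depend on both $\tau$ and $\xi$. For linear concepts, the definition includes two main cases.

- Every log-concave input law qualifies, with $\tau=1$.
- The rotation-invariant laws of [1] and their invertible linear images qualify when $k\le d-2$ and the normalized radius $\tau=|x|/\sqrt d$ meets the moment conditions. Indeed, $k$ coordinates of a uniform point on $S^{d-1}$ have a log-concave density, proportional to $(1-|v|^2)^{(d-k-2)/2}$.

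Let $\kappa>0$ be the unique solution of

$$\mathbb E\frac{\kappa\tau^2}{1+\kappa\tau^2}=\frac kn .$$

With $g=(1+\kappa\tau^2)^{-1}$ and $\psi(s)=s/(1+s)^2$, define

$$b=\frac{\mathbb E[g\,e\,z]}{\mathbb E[g\tau^2]},\qquad V=\frac{\mathbb E\big[(e-\langle b,z\rangle)^2\,\psi(\kappa|z|^2/k)\big]}{\mathbb E[g^2\tau^2]} .$$

**Theorem 1.** *For $\alpha\in(0,1)$ and $L\ge1$, there are constants $K,n_0$ depending only on $(\alpha,L)$ with the following property. If the scores are $L$-scaled log-concave, $n\ge n_0$ and $1\le k\le(1-\alpha)n$, then for every square-integrable label,*

$$\Big|\mathcal R(\hat f_C)-\big(\varepsilon+|b|^2+V\big)\Big|\le\frac K{\sqrt n}\Big(V+\frac kn\varepsilon\Big).$$

The error is small relative to the scale $V+\varepsilon k/n$ of the excess risk, so the statement remains informative for fixed $k$.

The term $V$ is the cost of estimation. For log-concave inputs, $\kappa=k/(n-k)$ and $b=0$, and

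$$V=\frac{n^2}{n-k}\,\mathbb E\frac{e^2|z|^2}{(n-k+|z|^2)^2}. \tag{2}$$

Residuals are thus most costly on inputs with $|z|^2$ near $n-k$.

The term $|b|^2$ is a bias that requires both a varying scale and a nonlinear label. For example, let $\xi$ be standard Gaussian and $y=\operatorname{sign}(\xi_1)$. Then

$$|b|=\sqrt{2/\pi}\,\Big(\frac{\mathbb E[g\tau]}{\mathbb E[g\tau^2]}-\mathbb E\tau\Big).$$

This is positive for nonconstant $\tau$, since $g$ and $1/\tau$ are positively correlated under the law tilted by $\tau^2$. It stays constant as $n$ and $k$ grow in proportion.

For linear labels, we obtain the replacement for (1).

**Corollary 1.** *In the setting of [1], assume $k\le d-2$ and the hypotheses of Theorem 1 with $\tau=|x|/\sqrt d$. Then*

$$\mathcal R(\hat f_C)=\frac{\varepsilon}{1-\frac kn-\frac nk\operatorname{Var}(g)}+O_{\alpha,L}\Big(\frac{\varepsilon\sqrt k}n\Big).$$

Hence, for $n<d$ and up to a factor $1+O(n^{-1/2})$ in the threshold, the bottleneck beats the baseline precisely when

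$$\frac{\varepsilon}{|\omega^*|^2}<\Big(1-\frac nd\Big)\Big(1-\frac kn-\frac nk\operatorname{Var}(g)\Big).$$

### 4.1 Exact risk for Gaussian inputs

For Gaussian inputs, $k/n$ may approach one. Let $(z',e')$ be an independent copy of $(z,e)$, and let $\Gamma$ be the $2\times2$ Gram matrix of $z,z'$. Write $F(\Gamma)=\mathbb E_W(\Gamma+W)^{-2}$, where $W$ is a standard $2\times2$ Wishart matrix with $n-k$ degrees of freedom. Below, $\chi^2_{n-k}$ is independent of $(z,e)$.

**Theorem 2.** *Let the scores be centered Gaussian, with $k\ge2$ and $n\ge k+2$. For every square-integrable label,*

$$\mathcal R(\hat f_C)=\varepsilon+\frac{n(n-2)}{n-k-1}\,\mathbb E\frac{e^2|z|^2}{(|z|^2+\chi^2_{n-k})^2}+J,$$

*where*

$$J=\frac{n(n-1)(n-3)}{n-k-1}\,\mathbb E\big[ee'\,(\Gamma F(\Gamma))_{12}\big].$$

*Moreover, $|J|\le K\dfrac{k\,\varepsilon}{n(n-k-1)}$ for an absolute constant $K$.*

For centered residuals independent of $z$, we have $J=0$ and the middle term equals $\varepsilon k/(n-k-1)$, as in [4]. For any other label, $|J|$ is at most $K/n$ times that value.

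## 5 Concept sets with an optimal guarantee

Formula (2) suggests protecting the probe from examples of unusual norm, in the spirit of leverage downweighting in robust regression. Assume that $\Sigma$ is known, as it is in the isotropic setting of [1]. For a sufficiently large absolute constant $A$, define $\hat f_C^{\rm trim}$ as follows.

1. Flag example $i$ if $\big||z_i|^2-k\big|>A\sqrt k\log^2n$.
2. If exactly one example is flagged, discard it. Otherwise keep all examples.
3. Fit least squares to the examples kept.

**Theorem 3.** *Let the scores be log-concave, $k\le(1-\alpha)n$ and $n\ge n_0(\alpha)$. The suprema below range over all square-integrable labels with $\varepsilon>0$.*

*(a) If the support of $z$ meets the sphere of radius $\sqrt{n-k}$, then*

$$\sup\frac{\mathcal R(\hat f_C)}\varepsilon=\frac n{n-k}+\frac{(n-2k)^2}{4(n-k)^2}+O_\alpha(n^{-1/2}).$$

*The upper bound holds without the support condition.*

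*(b) The trimmed probe satisfies*

$$\sup\frac{\mathcal R(\hat f_C^{\rm trim})}\varepsilon\le\frac n{n-k}+O_\alpha\Big(\frac{\sqrt k\log^2n}n\Big).$$

Mourtada [13, Theorem 1 and Corollary 2] proves that, for every fixed design law, any estimator of a linear probe has worst-case risk at least $\varepsilon\,(1+k/(n-k+1))$. This holds already for linear labels with independent Gaussian noise. Part (b) is therefore asymptotically optimal. When $k/\log^4n\to\infty$, it also has the optimal leading constant for the excess risk $\mathcal R-\varepsilon$. In this range, arbitrary misspecification is asymptotically no harder than Gaussian noise of the same size.

This gives a rule for comparing concept sets. Among sets that satisfy the hypotheses, minimizing $\varepsilon/(n-k)$ optimizes the guarantee up to a factor $1+O_\alpha(n^{-1/2}\log^2n)$. The rule extends the Gaussian trade-off of [4] to log-concave inputs and arbitrary labels.

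## 6 Conclusion

We determined the risk of a linear CBM with more examples than concepts, without isotropy or a linear label model. The pair $(k,\varepsilon)$ does not determine the risk of least squares. For log-concave inputs, it does determine the best achievable guarantee. Appendix B lists the cases left open.

## A Proofs of the theoretical results

We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_p$ for the $L^p$ norm. The constant $K$ may change from line to line. It is absolute in Lemma 1 and Section A.4, and elsewhere depends only on $(\alpha,L)$. In Lemmas 2 and 3 and Section A.2, the hypotheses of Theorem 1 are in force.

### A.1 Estimates for the design

We use three known results. Here "isotropic" means centered with identity covariance.

- **Thin shell** [9, Theorem 1.1]. An isotropic log-concave $X\in\mathbb R^j$ satisfies $\operatorname{Var}|X|^2\le Kj$.
- **Polynomial inequalities** [5, 14]. A polynomial $P$ of degree at most two in a log-concave vector satisfies $\|P\|_p\le Kp^2\|P\|_2$ for $p\ge2$. If its degree is at most one and $\|P\|_2=1$, then $\mathbb P(|P|\le s)\le Ks$.
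- **Operator norm** [2]. An $n\times n$ matrix with independent, identically distributed, isotropic log-concave rows has norm above $Kt\sqrt n$ with probability at most $e^{-t\sqrt n/K}$, for $t\ge1$.

**Lemma 1.** *Let $\xi\in\mathbb R^k$ be log-concave with $\mathbb E\xi\xi^\top=I$, and let $k\le n$.*

1. *For unit $\theta$, $\|\langle\theta,\xi\rangle\|_4\le K$ and $\mathbb P(|\langle\theta,\xi\rangle|\le s)\le Ks$.*
2. *For $H\succeq0$ and $p\ge2$, $\|\xi^\top H\xi-\operatorname{tr}H\|_p\le Kp^2\sqrt k\,\|H\|$.*
3. *If the rows of $\Xi$ are at most $n$ independent copies of $\xi$, then $\mathbb P(\|\Xi\|>Kt\sqrt n)\le Ke^{-t\sqrt n/K}$ for $t\ge1$.*

*Proof.* Part 1 follows from the polynomial inequalities. For the rest, write $\xi=\mu+B\xi_0$, with $\xi_0$ isotropic log-concave of dimension at most $k$, $|\mu|\le1$ and $\|B\|\le1$.

The matrix $B^\top HB$ is the integral, over $s\in[0,\|H\|]$, of its spectral projections onto $(s,\infty)$. Apply the thin-shell bound to each projection of $\xi_0$. Minkowski's inequality bounds the standard deviation of $\xi_0^\top B^\top HB\xi_0$ by $K\sqrt k\|H\|$. The linear term $2\mu^\top HB\xi_0$ has standard deviation at most $2\|H\|$. The polynomial moment inequality now gives part 2.

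For part 3, append independent Gaussian coordinates to $\xi_0$ and add rows to obtain an $n\times n$ matrix. The mean $\mu$ contributes at most $\sqrt n$ to the norm. ∎

The proof of Theorem 1 uses log-concavity only through these three conclusions. We rely on this in Section A.5.

Write $G_N=(\sum_{i\le N}z_iz_i^\top)^{-1}$.

**Lemma 2.** *There is $K_0=K_0(\alpha,L)$ such that, for $n-2\le N\le n$, the inverse $G_N$ exists almost surely and*

$$\big\|(n\|G_N\|-K_0)_+\big\|_4\le1/n .$$

*Proof.* We use a standard net argument, as in [11]. Fix $s\in(0,1)$. Put $j=\lceil\alpha n/4\rceil$, and let $\tau_*$ be the $j$-th smallest of $\tau_1,\dots,\tau_N$. Since $\mathbb P(\tau\le s)\le Ls$,

$$\mathbb P(\tau_*\le s)\le2^n(Ls)^j\le(Ks^{\alpha/4})^n .$$

Remove the $j$ examples with the smallest scales, and let $\Xi$ have the remaining $\xi_i$ as rows. These are $N'=N-j\ge k+\alpha n/2$ independent copies of $\xi$, and $\sum_{i\le N} z_iz_i^\top\succeq\tau_*^2\,\Xi^\top\Xi$.

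For a unit vector $\theta$, Lemma 1(1) gives $\mathbb E\exp(-\langle\theta,\xi\rangle^2/s^2)\le Ks$. By Markov's inequality,

$$\mathbb P(|\Xi\theta|\le2s\sqrt n)\le e^{4n}(Ks)^{N'} .$$

Set $t=s^{-\alpha/4}$, and take an $s/(Kt)$-net of the unit sphere with at most $(3Kt/s)^k$ points. If $\|\Xi\|\le Kt\sqrt n$ and the smallest singular value of $\Xi$ is at most $s\sqrt n$, then some net point satisfies $|\Xi\theta|\le2s\sqrt n$. This has probability at most $K^ns^{N'-k}t^k\le(Ks^{\alpha/4})^n$. Together with Lemma 1(3),

$$\mathbb P\big(n\|G_N\|\ge s^{-4}\big)\le2(Ks^{\alpha/4})^n+K\exp\big(-s^{-\alpha/4}\sqrt n/K\big),$$

where $\|G_N\|=\infty$ if the inverse does not exist. Choose $K_0$ with $KK_0^{-\alpha/16}\le1/2$. Integrating the tail above $K_0$ shows that the fourth moment of $(n\|G_N\|-K_0)_+$ decays faster than every power of $n$. ∎

**Lemma 3.** *We have $k/n\le\kappa\le Kk/n$ and $\mathbb E[g\tau^2]\ge\mathbb E[g^2\tau^2]\ge1/K$. For $N\in\{n-1,n\}$ and unit $\theta$,*

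$$\|\theta^\top G_N\theta-\kappa/k\|_2\le Kn^{-3/2},\qquad\|\operatorname{tr}G_N-\kappa\|_2\le Kkn^{-3/2}.$$

*Proof.* Let $\Phi(s)=\mathbb E[s\tau^2/(1+s\tau^2)]$. Since $1+s\tau^2\ge2\sqrt s\,\tau$, we have $\alpha\le1-\Phi(\kappa)\le L/(2\sqrt\kappa)$, so $\kappa\le K$. With probability at least $1/2$, $\tau$ lies in $[1/(4L),2]$. Hence $\Phi'(s)=\mathbb E[\tau^2(1+s\tau^2)^{-2}]$ is bounded below on bounded intervals. Also $\Phi'\le1$ and $\Phi'(\kappa)=\mathbb E[g^2\tau^2]$. This proves the first assertions.

The Efron–Stein inequality, the Sherman–Morrison formula and Lemma 2 give

$$\operatorname{Var}(\theta^\top G_N\theta)\le N\,\mathbb E\langle G_{N-1}\theta,z_N\rangle^4\le Kn^{-3}. \tag{3}$$

Put $\bar T=\mathbb E\operatorname{tr}G_N\le K$, and let $z=\tau\xi$ be a fresh example. Summing standard deviations over a basis and using Lemma 1(2),

$$\|\xi^\top G_N\xi-\bar T\|_2\le K\sqrt k/n+Kkn^{-3/2}\le Kn^{-1/2}.$$

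Apply exchangeability and Sherman–Morrison to $I=\sum_{i\le N+1}G_{N+1}z_iz_i^\top$. This gives

$$1=(N+1)\,\mathbb E\frac{\langle G_N\theta,z\rangle\langle\theta,z\rangle}{1+\tau^2\,\xi^\top G_N\xi}.$$

Replacing $\xi^\top G_N\xi$ by $\bar T$ changes the right side by at most

$$(N+1)\,\mathbb E\tau^4\,\|\langle G_N\theta,\xi\rangle\|_4\,\|\langle\theta,\xi\rangle\|_4\,\|\xi^\top G_N\xi-\bar T\|_2\le Kn^{-1/2}.$$

Therefore

$$n\,\mathbb E[\theta^\top G_N\theta]\;\mathbb E\frac{\tau^2}{1+\bar T\tau^2}=1+O(n^{-1/2}). \tag{4}$$

Summing (4) over a basis yields $\Phi(\bar T)=\Phi(\kappa)+O(kn^{-3/2})$, so $|\bar T-\kappa|\le Kkn^{-3/2}$. The last expectation in (4) is then $k/(n\kappa)+O(n^{-1/2})$. Thus $\mathbb E[\theta^\top G_N\theta]=\kappa/k+O(n^{-3/2})$. Combine this with (3), and sum over a basis for the trace. ∎

### A.2 Risk of the concept model: proof of Theorem 1

Define

$$\tilde e=e-\langle b,z\rangle,\qquad\Delta=\hat w-w-b,\qquad M=\mathbb E|\Delta|^2,\qquad G=G_n .$$

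By the choice of $b$, $\mathbb E[g\tilde ez]=0$. Since $\mathbb E[ez]=0$ and $|g-1|\le\kappa\tau^2$, Cauchy–Schwarz gives

$$|b|\le K\kappa\sqrt\varepsilon,\qquad\mathbb E\tilde e^2=\varepsilon+|b|^2\le K\varepsilon .$$

Let $G^{(i)}$ be $G$ computed without example $i$. As $\Delta=Z^\dagger(\tilde e_1,\dots,\tilde e_n)^\top$,

$$|\Delta|^2\le\|G\|\sum_i\tilde e_i^2\le\sum_i\|G^{(i)}\|\,\tilde e_i^2 . \tag{5}$$

Independence and Lemma 2 give $M\le K\varepsilon$.

**Step 1: two exact identities.** Add a fresh example $(z,y)$, and set $q=z^\top Gz$ and $\delta=\langle\Delta,z\rangle$. Let $r_i$ be the residuals of least squares on all $n+1$ examples. By Sherman–Morrison, the fresh example has residual $(\tilde e-\delta)/(1+q)$.

The normal equations state that $\sum_ir_iz_i=0$. The differences $r_i-\tilde e_i$ are the values at $z_i$ of one linear function, so also $\sum_ir_i(r_i-\tilde e_i)=0$. Exchangeability gives

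$$\mathbb E\frac{(\tilde e-\delta)z}{1+q}=0, \tag{6}$$

$$\mathbb E\frac{\delta^2}{(1+q)^2}=\mathbb E[\tilde e^2\psi(q)]+\mathbb E[\tilde e\,\delta\,\varphi(q)],\qquad\varphi(s)=\frac{1-s}{(1+s)^2}. \tag{7}$$

All terms are integrable because $\mathbb E\delta^2=M<\infty$.

**Step 2: the fluctuation of $q$.** Let $D=|\operatorname{tr}G-\kappa|+\sqrt k\|G\|$. Lemmas 2 and 3 give $\|D\|_2\le K\sqrt k/n$. Write $\mathbb E'$ for expectation over the fresh example. For any vector $v$ determined by the training sample, Lemma 1 and $\mathbb E\tau^6\le L$ imply

$$\mathbb E'\big[\langle v,z\rangle^2(q-\kappa\tau^2)^2\big]\le K|v|^2D^2 . \tag{8}$$

We must also bound $\mathbb E[|\Delta|^2D]$ without higher moments of the label. Set

$$D_i=|\operatorname{tr}G^{(i)}-\kappa|+2\sqrt k\,\big(\|G^{(i)}\|-K_0/n\big)_+ .$$

This is independent of example $i$, and $\|D_i\|_2\le Kkn^{-3/2}$. Since $0\le\operatorname{tr}G^{(i)}-\operatorname{tr}G\le\|G^{(i)}\|$, we have $D\le2K_0\sqrt k/n+\min_iD_i$. By (5),

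$$\mathbb E[|\Delta|^2D]\le\frac{2K_0\sqrt k}nM+\sum_i\mathbb E\tilde e_i^2\;\mathbb E\big[\|G^{(i)}\|D_i\big]\le\frac K{\sqrt n}\Big(M+\frac kn\varepsilon\Big). \tag{9}$$

The functions $(1+s)^{-1}$, $(1+s)^{-2}$ and $\varphi$ are $3$-Lipschitz on $[0,\infty)$. So (8) and Cauchy–Schwarz control the effect of replacing $q$ by $\kappa\tau^2$ in each of them.

**Step 3: the mean of $\Delta$.** Make this replacement in (6). In any unit direction, the error is at most $K\|\tilde e-\delta\|_2\|D\|_2$. Since $\mathbb E[g(\tilde e-\delta)z]=-\mathbb E[g\tau^2]\,\mathbb E\Delta$, we obtain

$$|\mathbb E\Delta|\le K\sqrt{\varepsilon k}/n. \tag{10}$$

**Step 4: the three terms of (7).** By (8), the left side equals

$$M\,\mathbb E[g^2\tau^2]+O\big(\mathbb E[|\Delta|^2D]\big),$$

and (9) bounds the error.

In the last term of (7), the replacement costs at most

$$K\sqrt\varepsilon\,\mathbb E[|\Delta|D]\le K\frac{\sqrt{\varepsilon Mk}}n\le\frac K{\sqrt n}\Big(M+\frac kn\varepsilon\Big).$$

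Because $\mathbb E[g\tilde ez]=0$, what remains is $\langle\mathbb E\Delta,\ \mathbb E[\tilde ez(\varphi(\kappa\tau^2)-g)]\rangle$. We have $|\varphi(\kappa\tau^2)-g|\le2\kappa\tau^2$, so (10) bounds this by $K\varepsilon\kappa\sqrt k/n\le K\varepsilon kn^{-3/2}$.

For the term $\mathbb E[\tilde e^2\psi(q)]$, condition instead on the fresh example. Put $\theta=z/|z|$, $s=\kappa|z|^2/k$ and $Y=k\,\theta^\top G\theta/\kappa$, so that $q=sY$. Lemma 3 gives $\|Y-1\|_2\le Kn^{-1/2}$. The inequality $1/(\theta^\top G\theta)\le|Z\theta|^2$ gives $\|1/Y\|_2\le K$. Since $\log\psi$ is $1$-Lipschitz as a function of $\log s$,

$$|\psi(sY)-\psi(s)|\le\psi(s)\,|Y-1|\,(1+1/Y).$$

These bounds are uniform in $z$. Hence

$$\mathbb E[\tilde e^2\psi(q)]=\big(1+O(n^{-1/2})\big)\,V\,\mathbb E[g^2\tau^2].$$

**Step 5: conclusion.** Substituting in (7) gives $|M-V|\le Kn^{-1/2}(M+V+\varepsilon k/n)$. For $n\ge n_0$, the term $M$ on the right can be absorbed. Finally,

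$$\mathcal R(\hat f_C)=\varepsilon+|b|^2+M+2\langle b,\mathbb E\Delta\rangle,$$

and (10) bounds the last term by $K\varepsilon kn^{-3/2}$. ∎

### A.3 Rotation-invariant inputs

**Proof of Corollary 1.** Write $x=\tau\sqrt d\,u$, with $u$ uniform on the sphere. Then $e=\tau e_0$, where $e_0$ is linear in $u$ and satisfies $\mathbb Ee_0^2=\varepsilon$, $\mathbb Ee_0^4\le3\varepsilon^2$ and $\mathbb E[e_0\xi]=0$. Thus $b=0$. As $\psi$ is $1$-Lipschitz, Lemma 1(2) gives

$$\mathbb E[e^2\psi(\kappa|z|^2/k)]=\varepsilon\,\mathbb E[\tau^2\psi(\kappa\tau^2)]+O(\varepsilon\kappa/\sqrt k).$$

Put $h=1-g$, so that $\mathbb Eh=k/n$. We have $\kappa\tau^2\psi(\kappa\tau^2)=h^2$ and $\kappa\tau^2g^2=h(1-h)$. Therefore $V\le K\varepsilon k/n$, and

$$\varepsilon+V=\varepsilon\,\frac{\mathbb Eh}{\mathbb Eh-\mathbb Eh^2}+O(\varepsilon\sqrt k/n).$$

Insert $\mathbb Eh^2=(k/n)^2+\operatorname{Var}(g)$ and apply Theorem 1. ∎

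**Proof of Proposition 1.** Give the inputs uniform directions and independent radii proportional to $\exp(sU_i)$, with $U_i$ uniform on $[0,1]$. Normalize to identity covariance.

By Cauchy–Binet and Cramer's rule, $\hat w$ is a convex combination of the interpolants of the $k$-element subsets $I$ of the sample, with weights proportional to $\det(Z_I)^2$. The interpolants do not depend on the radii, because the labels are linear. As $s\to\infty$, the weight concentrates almost surely on the subset with the $k$ largest $U_i$.

This subset is independent of the directions, so its interpolant has the same law as for $k$ Gaussian examples. That interpolant has infinite risk when $\varepsilon>0$ [3, Theorem 1]. Fatou's lemma finishes the proof. ∎

### A.4 Gaussian inputs: proof of Theorem 2

**The identity.** Let $v_i=(Z^\top Z)^{-1}z_i$. Then $\hat w-w=\sum_ie_iv_i$, so

$$\mathbb E|\hat w-w|^2=n\,\mathbb E[e_1^2|v_1|^2]+n(n-1)\,\mathbb E[e_1e_2\langle v_1,v_2\rangle]. \tag{11}$$

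Condition on the first $j\in\{1,2\}$ examples. Rotate their span onto the first $j$ coordinates, and let $U$ be the $j\times j$ matrix of their rows. The other rows form a standard Gaussian matrix $[X_1,X_2]$, with $j$ and $k-j$ columns. Block inversion gives, for $i\le j$,

$$v_i=(p_i,\,-X_2^\dagger X_1p_i),\qquad p_i=(U^\top U+W)^{-1}z_i,\qquad W=X_1^\top(I-X_2X_2^\dagger)X_1 .$$

Given $X_2$, the matrix $W$ is standard Wishart with $n-k$ degrees of freedom and is independent of $X_2^\dagger X_1$. The mean of an inverse Wishart matrix gives

$$\mathbb E\big[(X_2^\dagger X_1)^\top X_2^\dagger X_1\big]=\frac{k-j}{n-k-1}I_j .$$

The conditional mean of the Gram matrix of $v_1,\dots,v_j$ is therefore

$$\frac{n-j-1}{n-k-1}\,U\,F(U^\top U)\,U^\top,\qquad F(B)=\mathbb E_W(B+W)^{-2}.$$

The map $F$ is equivariant under orthogonal conjugation, so $F(B)$ commutes with $B$. The polar decomposition of $U$ then gives $UF(U^\top U)U^\top=UU^\top F(UU^\top)$. Substituting $j=1$ and $j=2$ in (11) gives the identity.

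For integrability, note that the density of $\chi^2_{n-k}$ is at most $1/2$. Hence $\mathbb E[s/(s+\chi^2_{n-k})^2]\le1/2$ for all $s>0$. The first term of (11) is thus at most $n^2\varepsilon$, and Cauchy–Schwarz gives $|J|\le n^3\varepsilon$. This also proves the bound on $J$ for $n<50$.

**The bound on $J$ for $n\ge50$.** Append an independent $\eta\sim N(0,I_{n-k})$ to $z$, so that $\zeta=(z,\eta)$ is standard Gaussian in $\mathbb R^n$. Do the same for $z'$. The Gram matrix of $\zeta,\zeta'$ is then $\Gamma+W$. Write

$$r=|z|,\quad\rho=|\zeta|,\quad u=\zeta/\rho,\quad t=\langle u,u'\rangle,\quad s=\frac{\langle z,z'\rangle}{\rho\rho'} .$$

Inverting the $2\times2$ matrix gives

$$\big(\Gamma(\Gamma+W)^{-2}\big)_{12}=\frac{-t\,r^2\rho^{-3}\rho'^{-1}-t\,r^2\rho^{-1}\rho'^{-3}+s\,\rho\,\rho'^{-3}+st^2\rho^{-1}\rho'^{-1}}{(1-t^2)^2}. \tag{12}$$

Three kernels occur here:

$$H_0=\frac t{(1-t^2)^2},\qquad H_1=\frac s{(1-t^2)^2},\qquad H_2=\frac{st^2}{(1-t^2)^2}.$$

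The kernels $t$, $s$ and $t-s$ are inner products, hence positive semidefinite. Expanding in powers of $t^2$ shows that $0\preceq H_2\preceq H_1\preceq H_0$ as operators on $L^2(S^{n-1})$. The expansions are dominated by the integrable kernel $(1-t^2)^{-2}$.

Each term of (12) is, up to sign, one of these kernels times $a_1(\zeta)a_2(\zeta')$. Each factor belongs to

$$\{r^2\rho^{-3},\ \rho^{-1},\ r^2\rho^{-1},\ \rho^{-3},\ \rho\},$$

and the two degrees of homogeneity sum to $-2$. For such a factor $a$ of degree $m$, put $\phi(u)=\mathbb E[ea\mid u]$. We claim that

$$\langle\phi,H_0\phi\rangle\le Kk\,\varepsilon\,n^{m-3}. \tag{13}$$

Given (13), Cauchy–Schwarz for the forms $H_i$ bounds each of the four contributions to $\mathbb E[ee'(\Gamma F(\Gamma))_{12}]$ by $Kk\varepsilon n^{-4}$. This is the required bound on $J$.

To prove (13), decompose $\phi$ into spherical harmonics $\phi_\ell$. By the Funk–Hecke formula, $H_0$ acts on degree $\ell$ by the scalar $\lambda_\ell=\mathbb E[H_0(t)P_\ell(t)]$. Here $P_\ell$ is the Gegenbauer polynomial with $P_\ell(1)=1$, and $\|P_\ell\|_2^{-2}$ is the dimension of the degree-$\ell$ harmonics. For $\ell\ge3$, that dimension is at least $\binom{n+1}3$.

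The even eigenvalues vanish. Since $t^2\sim\mathrm{Beta}(\frac12,\frac{n-1}2)$ and $|H_0(t)-t|\le2|t|^3(1-t^2)^{-2}$,

$$\lambda_1\le K/n,\qquad|\lambda_\ell|\le\|H_0(t)-t\|_2\,\|P_\ell\|_2\le Kn^{-3}\quad(\ell\ge3).$$

Also $|a|\le\rho^m$, and $\rho$ is independent of $u$. Conditional Cauchy–Schwarz gives $\|\phi\|_2^2\le\varepsilon\,\mathbb E\rho^{2m}\le K\varepsilon n^m$. Using $\|\phi_1\|_2^2=n|\mathbb E[eau]|^2$, we obtain

$$\langle\phi,H_0\phi\rangle\le K\big|\mathbb E[e\,\zeta\,a/\rho]\big|^2+K\varepsilon n^{m-3}.$$

Regard $\beta=a/\rho$ as a function of $r^2$ and $|\eta|^2$. Its derivative in $r^2$ is at most $K\rho^{m-3}$ in absolute value. Let $\beta_\circ,r_\circ,\rho_\circ$ be obtained by replacing $z$ with an independent copy while keeping $\eta$. Then $\mathbb E[e\zeta\beta_\circ]=0$, by $\mathbb E[ez]=0$ and the symmetry of $\eta$. Moreover,

$$\|\beta-\beta_\circ\|_4\le K\,\|r^2-r_\circ^2\|_8\,\|\rho^{m-3}+\rho_\circ^{m-3}\|_8\le K\sqrt k\,n^{(m-3)/2}.$$

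The negative moments are finite because $m\ge-3$ and $n\ge50$. Hölder's inequality in each unit direction gives $|\mathbb E[e\zeta\beta]|\le K\sqrt{k\varepsilon}\,n^{(m-3)/2}$. This proves (13). ∎

### A.5 The optimal guarantee: proof of Theorem 3

**(a)** The function $\psi$ has maximum $1/4$, attained at $1$. So (2) gives $V\le\varepsilon n^2/(4(n-k)^2)$.

Under the support condition, let $y$ be an independent random sign times the indicator of a thin shell around $|z|^2=n-k$. Then $e=y$, and $V/\varepsilon$ approaches the upper bound as the shell shrinks. Apply Theorem 1 and the identity

$$1+\frac{n^2}{4(n-k)^2}=\frac n{n-k}+\frac{(n-2k)^2}{4(n-k)^2}.$$

**(b)** Let $B$ be the event that an example is not flagged, and let $\pi=\mathbb P(B^c)$. Lemma 1(2) with $p=10\log n$ gives $\pi\le n^{-10}$ once $A$ is large enough.

Under the law conditioned on $B$, let $\Sigma_B$ be the second-moment matrix of $z$, $w_B$ the best linear predictor, and $\varepsilon_B$ its mean squared residual. Hölder's inequality, Lemma 1(1) and $\mathbb E[ez]=0$ give

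$$\|\Sigma_B-I\|\le K\pi^{1/2},\qquad|w_B-w|\le K\pi^{1/4}\sqrt\varepsilon,\qquad\varepsilon_B\le\frac\varepsilon{1-\pi}. \tag{14}$$

The conditioned vector $\Sigma_B^{-1/2}z$ satisfies the conclusions of Lemma 1 with larger absolute constants. Indeed, conditioning up to $n$ examples on $B$ multiplies probabilities by at most $2$, the matrices $\Sigma_B^{\pm1/2}$ have norm at most $2$, and recentering a quadratic form at its new mean at most doubles its $L^p$ norm. Theorem 1 therefore applies to this vector, with $\tau=1$ and $\alpha/2$ in place of $\alpha$.

Suppose that at most one example is flagged. Given the flags, the $N\in\{n-1,n\}$ retained examples are independent draws from the conditioned law. On $B$ we have $|\Sigma_B^{-1/2}z|^2=k+O(\sqrt k\log^2n)$. Since $\psi$ is $1$-Lipschitz, the quantity (2) for this law is at most

$$\varepsilon_B\Big(\frac k{N-k}+K\frac{\sqrt k\log^2n}n\Big).$$

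By Theorem 1 and (14), the conditional expectation of $|\hat w^{\rm trim}-w|^2$ is at most

$$\varepsilon\Big(\frac k{n-k}+K\frac{\sqrt k\log^2n}n\Big).$$

If two or more examples are flagged, the probe is ordinary least squares, and for every $i$ some example other than $i$ is flagged. By (5) with $b=0$, independence and Lemma 2, this event contributes at most

$$\sum_i\varepsilon\,\big(\mathbb E\|G^{(i)}\|^2\big)^{1/2}\sqrt{n\pi}\le K\varepsilon n^{-4}$$

to $\mathbb E|\hat w^{\rm trim}-w|^2$. Adding the two contributions proves (b). ∎

## B Limitations

**Sample sizes.** Our risk formulas do not cover $n\le k+1$. Outside the Gaussian case, they also require $k/n$ to stay away from one. We do not claim that the rate $n^{-1/2}$ or the logarithmic factor in Theorem 3 is optimal.

**Input laws.** Theorem 1 covers the rotation-invariant laws of [1] only under the moment conditions of Definition 2. It does not cover discrete concept scores.

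**Scope of the guarantee.** All results concern expected squared loss for a concept set chosen independently of the training sample. The extremal labels in Theorem 3(a) depend on $n$ and are supported on rare inputs. The trimmed probe requires the second-moment matrix of the scores.
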